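\documentclass{llncs}
\usepackage{amsmath,amssymb,array}
\usepackage[margin=3cm]{geometry}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{Dicey Even at Small Stakes: Two-Handler Destructive Object Handling with Unary Values Is NP-Intermediate under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
In the Destructive Object Handling (DOH) problem of Nithyanand, Toohill and Johnson, objects are divided among $k$ handlers, and an object that fails destroys its handler's whole load. The aim is to maximize the expected surviving value. For constant $k$ the problem has an FPTAS and resembles knapsack, so one expects a dynamic program over the values to solve it exactly.

We show that the Exponential Time Hypothesis (ETH) rules this out. Under ETH, for every fixed $k\ge2$, DOH with integer values in unary and probabilities in binary has no polynomial time algorithm. We also solve the same problem in quasi-polynomial time, so under ETH it is not $\mathsf{NP}$-hard either. The lower bound extends to knapsack with unary weights and a mean-minus-standard-deviation objective given in binary. Finally, when $k$ is part of the input, we show that DOH is strongly $\mathsf{NP}$-complete even if the probabilities depend only on the handler, a case that had been reported to be polynomial.
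\end{abstract}

\section{Introduction}
Suppose that crates of explosives must be divided between two trucks. Each crate is worth a small whole number of dollars, and we know how likely it is to go off on either truck. An explosion costs us everything on that truck. Which division delivers the most value on average? Nithyanand, Toohill and Johnson~\cite{NTJ} introduced this problem, with further applications to quarantine, unreliable computing nodes and password reuse.

\begin{problem}\textit{Destructive Object Handling (DOH).}
The input consists of positive integer values $v_1,\dots,v_n$ and rational probabilities $p_{ij}\in[0,1]$ that object $j$ does not fail on handler $i$. An allocation is a partition $S_1,\dots,S_k$ of the objects. Writing $V_i=\sum_{j\in S_i}v_j$ and $P_i=\prod_{j\in S_i}p_{ij}$, find an allocation that maximizes $ES=\sum_{i=1}^kV_iP_i$.
\end{problem}
The decision version, D-DOH, asks whether $ES$ can reach a given rational threshold. We write $V$ for the total value and $L$ for the binary length of the input.

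An FPTAS for constant $k$ is given in~\cite{NTJ}. The first open question in the conclusions of that paper is whether DOH has a pseudo-polynomial algorithm or is strongly $\mathsf{NP}$-complete. For constant $k$ there is an obvious plan: the loads $(V_1,\dots,V_k)$ take only $V^{O(1)}$ values, so one could tabulate the best allocation for each. We show that, under ETH, no algorithm achieves this running time, even for two trucks.

\begin{table}[t]
\centering
\begin{tabular}{|m{5.5cm}|m{4.2cm}|m{3.8cm}|}
\hline
\textbf{Problem} & \textbf{Class} & \textbf{Exact algorithm}\\ \hline
Fixed $k\ge2$, unary values (Sections~\ref{sec:lower}, \ref{sec:upper}) & under ETH, neither in $\mathsf P$ nor $\mathsf{NP}$-hard & $(nV)^{O(k^2\log n)}L^{O(1)}$\\ \hline
Two identical handlers, unary values (Section~\ref{sec:identical}) & $\mathsf P$ & $V L^{O(1)}$\\ \hline
Identical risks, $k$ part of the input (Section~\ref{sec:risks}) & strongly $\mathsf{NP}$-complete & ---\\ \hline
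\end{tabular}
\caption{Summary of results. In the first two rows the probabilities are in binary.}
\label{tab:summary}
\end{table}

\subsection{Contributions and Organization}
Table~\ref{tab:summary} lists our results on DOH. Section~\ref{sec:lower} proves the main theorem: under ETH, DOH with any fixed $k\ge2$ cannot be solved in time polynomial in $V$ and $L$. The theorem treats probabilities as binary numbers, as the knapsack dynamic program treats profits. It does not exclude a running time that is also polynomial in their denominators.

Section~\ref{sec:upper} gives a quasi-polynomial algorithm for fixed $k$ and unary values. In particular, under ETH, DOH with fixed $k$ is not strongly $\mathsf{NP}$-hard. Section~\ref{sec:special} shows that two \emph{identical} handlers are easy. It also settles the question of~\cite{NTJ} for unbounded $k$, by proving strong $\mathsf{NP}$-completeness when $p_{ij}$ depends only on $i$.

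\subsection{Related Work}
Goldberg and Rudolf~\cite{GR} study the choice of one subset that maximizes value times survival probability. They prove $\mathsf{NP}$-hardness and give an FPTAS. Finster et al.~\cite{Finster} study a sum of such terms in pooled testing, and prove $\mathsf{NP}$-hardness when the number of pools is part of the input. We know of no published hardness result for DOH with a fixed number of handlers and small values.

Once the loads are fixed, DOH maximizes a convex function of $k$ linear forms. Nikolova et al.~\cite{NKBM} solve a problem of this kind on paths in time $n^{O(\log n)}$, using Gusfield's bound for parametric shortest paths~\cite{Gusfield}. For extensions of that bound to more parameters, see~\cite{GajR,BFP} and the work of Chillara, Gajjar and Raja discussed in~\cite{Poly}. Section~\ref{sec:upper} is an adaptation of this method.

Carstensen~\cite{Carstensen}, Mulmuley and Shah~\cite{MS}, and Gajjar and Radhakrishnan~\cite{GajR} construct graphs with $n^{\Omega(\log n)}$ parametric shortest paths. We borrow from them the idea of determining a parameter digit by digit at widely separated scales. Their graphs impose a new constraint at every layer, whereas two handlers give us only one equation with small coefficients. Our reduction also uses three known devices: placing the intended solutions on a parabola~\cite{PV,Matsui}; multiplying by evaluation and interpolation, as in Toom's algorithm and packed secret sharing~\cite{Toom,FY}; and forcing equal loads with probabilities that are exponential in the values~\cite{NTJ}.

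\section{Complexity of DOH with a Fixed Number of Handlers}\label{sec:lower}
ETH~\cite{IP} states that, for some $c_0>0$, no deterministic algorithm decides 3-SAT on $\nu$ variables in time $O(2^{c_0\nu})$.

\begin{theorem}\label{th:main}
Assume ETH and fix $k\ge2$. No algorithm solves D-DOH with $k$ handlers in time $(V+L)^{O(1)}$.
\end{theorem}

We reduce through an intermediate problem.

\begin{definition}
A \emph{selection instance} consists of $K$ groups of options. Each option $o$ has an integer vector $g_o$ and two rational numbers $x_o,y_o$. A selection takes one option from each group. It is \emph{balanced} if its vectors sum to zero. We write $X$ and $Y$ for the sums of $x_o$ and $y_o$ over a selection.
\end{definition}

Fix an integer $J\ge1$ and let $H_J=\sum_{j=1}^J1/j$. Throughout this section, constants hidden by $O(\cdot)$ may depend on $J$, except in exponents.

\begin{lemma}\label{lem:selection}
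There are integers $d,K$, depending only on $J$, with the following property. Let $q$ be a sufficiently large power of two, and let $\varphi$ be a 3-CNF formula with at most $\frac d2H_J\log_2q$ variables. In time $O(q^{d+1})$ one can construct a selection instance with $K$ groups and $O(q^d)$ options, and a rational $\mu\in(0,1]$, such that:
\begin{itemize}
\item[(a)] each $g_o$ lies in $\mathbb Z^{2d}$ and has entries of size $O(q)$, and $x_o,y_o,\mu$ have $O(\log q)$ bits;
\item[(b)] if $\varphi$ is satisfiable, some balanced selection has $Y=X^2$;
\item[(c)] otherwise, every balanced selection has $Y\ge X^2+\mu$.
\end{itemize}
\end{lemma}

The balance condition checks only about $2d\log_2q$ bits, while the formula has about $H_J/4$ times that many variables. For large $J$, balance alone therefore cannot make the groups agree on a truth assignment. Instead, the same $2d$ coordinates are used in each of $J$ stages, and disagreement increases $Y-X^2$. We certify this increase with Lagrange multipliers, which we call prices.

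To reuse a coordinate, a group must cancel the prices that earlier stages placed on it, so its option must contain enough information to compute them. The construction makes each price depend on only a short share of the assignment. This keeps the number of options small.

\subsection{Multiplying from Shares}
Until Section~\ref{sec:transfer}, the letters $i$ and $j$ index stages. Set
\[
m_1=2^{J+1},\qquad m_{j+1}=jm_j^2,\qquad d=m_{J+1},\qquad
\ell_j=\frac{d}{2jm_j}=\frac{d}{m_{j+1}}\cdot\frac{m_j}{2}.
\]
Each $m_j$ is even and divides $m_{j+1}$. Hence $\ell_j$ is a multiple of $m_i/2$ whenever $i\le j\le J$.

For a digit string $z\in\{0,\dots,q-1\}^{\ell_j}$, indexed from $0$, let $Z(z)=\sum_rz_rq^r$. For $i\le j$, cut $z$ into chunks of length $m_i/2$, and read each chunk as the coefficients of a polynomial. The \emph{share} $E_{i,t}(z)$ lists the values of these polynomials at $t$:
\[
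E_{i,t}(z)_c=\sum_{r=0}^{m_i/2-1}z_{cm_i/2+r}\,t^r\qquad(0\le c<2\ell_j/m_i).
\]
For $t\in\{1,\dots,m_i\}$ its entries lie in $\{0,\dots,\Gamma q\}$, where $\Gamma=m_J^{m_J}$. For a vector $\sigma$, put $[\sigma]_i=\sum_c\sigma_cq^{cm_i/2}$. Finally, let $\omega_{i,t}=\prod_{t'\ne t}(q-t')/(t-t')$, where $t'$ ranges over $\{1,\dots,m_i\}$. For $q\ge d$ we have $|\omega_{i,t}|\le q^d$.

\begin{lemma}\label{lem:product}
If the lengths of the digit strings $z,z'$ are multiples of $m_i/2$, then
\[
Z(z)Z(z')=\sum_{t=1}^{m_i}\omega_{i,t}\,[E_{i,t}(z)]_i\,[E_{i,t}(z')]_i .
\]
\end{lemma}
\begin{proof}
The expression $[E_{i,t}(z)]_i$ is a polynomial in $t$ of degree less than $m_i/2$, and its value at $t=q$ is $Z(z)$. The product of two such polynomials has degree less than $m_i$. Apply Lagrange interpolation. \qed
\end{proof}

\subsection{The Construction}
\paragraph{Agents.}
Stage $j\in\{1,\dots,J\}$ has $2m_j$ \emph{agents}: $m_j$ readers and $m_j$ holders. Number all readers $\beta=1,\dots,R$, with earlier stages first. The holders of stage $j$ are named $(j,t)$, for $1\le t\le m_j$.
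\begin{itemize}
\item The state of a reader $\beta$ of stage $j$ is a digit string $z_\beta$ of length $\ell_j$.
\item The state of holder $(j,t)$ consists of one vector $\sigma_{\beta,t}\in\{0,\dots,\Gamma q\}^{d/m_{j+1}}$ for each reader $\beta$ of stage $j$.
\end{itemize}
Every state has at most $2\ell_j\le d/m_1$ entries. An assignment of states to all agents is \emph{honest} if $\sigma_{\beta,t}=E_{j,t}(z_\beta)$ for every $j$, every $t$ and every reader $\beta$ of stage $j$.

Together the readers have $\sum_jm_j\ell_j=\frac d2H_J$ digits. We identify the variables of $\varphi$ with distinct bits of these digits.

\paragraph{Fields.}
Arrange the $2d$ coordinates in two rows of length $d$. For $j\le J+1$, cut each row into $m_j$ equal intervals, called $j$-segments. Each reader of stage $j$ gets its own $j$-segment of the first row as its \emph{home}. Each holder of stage $j$ gets its own $j$-segment of the second row.

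An agent writes a sequence of vectors into its home, consecutively from the left end. The interval occupied by one vector is a \emph{field} $f$. The vector is its \emph{content} $a_f$, which we extend by zeros to a vector of $\mathbb Z^{2d}$. Besides its writer, each field has a second agent called its \emph{partner}, and an \emph{index}.
\begin{itemize}
\item A reader $\beta$ of stage $j$ writes $E_{i,t}(z_\beta)$ for all $i\le j$ and $1\le t\le m_i$. Such a field has partner $(i,t)$ and index $\beta$. The total length is $2j\ell_j=d/m_j$.
\item Holder $(j,t)$ writes each $\sigma_{\beta,t}$. Such a field has partner $\beta$ and index $\beta$. The total length is $2\ell_j\le d/m_j$.
\end{itemize}
The stage of a field is the stage of its writer. We write $f'\prec f$ if $f'$ has a smaller stage than $f$; it then also has a smaller index. The fields of stage $j$ are pairwise disjoint. Their lengths are multiples of $d/m_{j+1}$, so each is a union of $(j+1)$-segments.

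\paragraph{Groups.}
The \emph{parents} of an agent are the partners of the fields of earlier stages that meet its home. If $j'<j$, a home of stage $j$ lies inside one $(j'+1)$-segment. It therefore meets at most one field of stage $j'$, and the partner of that field has stage at most $j'$. By induction, an agent of stage $j$ and all its ancestors number at most $1+\sum_{j'<j}2^{j'-1}=2^{j-1}$.

For every set of three agents, create a group whose members are these agents and their ancestors. Let $K$ be the number of groups. An \emph{option} of a group assigns a state to each of its members. We delete an option if it falsifies a clause all of whose variables belong to readers in the group. A group has at most $3\cdot2^{J-1}\le m_1$ members. An option thus has at most $d$ entries, and a group has at most $(\Gamma q+1)^d=O(q^d)$ options.

Let $K_\beta$ be the number of groups containing reader $\beta$, and $K_f$ the number containing the writer of $f$. For each field $f$, choose one group that contains both its writer and its partner, and call it the \emph{keeper} of $f$.

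\paragraph{Prices.}
Set
\[
\epsilon_1=q^{-5d},\qquad \epsilon_{\beta+1}=\epsilon_\beta^4,\qquad \mu=\epsilon_R^4 .
\]
Each field $f$ has a price vector $\pi_f$, supported on $f$, and a number $e_f$. Both are functions of the state of its partner.
\begin{itemize}
\item If $f$ contains $E_{i,t}(z_\beta)$, then $e_f=0$, and entry $c$ of $\pi_f$ within the field is
\begin{equation}\label{eq:price}
\frac{2\epsilon_\beta}{K_\beta}\,\omega_{i,t}\,q^{cm_i/2}\sum_{\substack{\alpha<\beta\\ \alpha\text{ of stage }i}}\epsilon_\alpha[\sigma_{\alpha,t}]_i .
\end{equation}
\item If $f$ contains $\sigma_{\beta,t}$ and has stage $j$, then $\pi_f=-2\epsilon_\beta^3E_{j,t}(z_\beta)$ and $e_f=\epsilon_\beta^3\|E_{j,t}(z_\beta)\|^2$, where the norm is Euclidean.
\end{itemize}
For all states, the entries of $\pi_f$ are $O(q^{3d}\epsilon_\beta)$ in the first case and $O(q\epsilon_\beta^3)$ in the second. Define the \emph{refund}
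\[
c_f=\sum_{f'\prec f}\ip{a_f}{\pi_{f'}} .
\]
Only fields that meet $f$ contribute. Hence $c_f$ is determined by the states of the writer of $f$ and of its parents.

\paragraph{The data of an option.}
For an option $o$ of a group $G$, obtain $g_o,x_o,y_o$ by adding the contributions below, all evaluated at the states that $o$ assigns.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
For each & $g_o$ & $x_o$ & $y_o$\\ \hline
reader $\beta$ in $G$ & $0$ & $\epsilon_\beta Z(z_\beta)/K_\beta$ & $\epsilon_\beta^2Z(z_\beta)^2/K_\beta$\\
vector $\sigma_{\beta,t}$ of a holder in $G$ & $0$ & $0$ & $\epsilon_\beta^3\|\sigma_{\beta,t}\|^2$\\
field $f$ whose writer is in $G$ & $a_f$ & $0$ & $-c_f$\\
field $f$ whose keeper is $G$ & $-K_fa_f$ & $0$ & $K_f\bigl(c_f+\ip{a_f}{\pi_f}+e_f\bigr)$\\ \hline
\end{tabular}
\end{center}
The keeper of $f$ receives the contributions of both the third and the fourth row. The numbers of agents, fields and groups depend only on $J$, and $\varphi$ has $O(\log^3q)$ distinct clauses. Part (a) and the time bound of Lemma~\ref{lem:selection} follow.

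\subsection{Correctness of the Construction}
Fix a selection. A superscript $G$ means that a quantity is evaluated at the option selected from $G$. A star means that it is evaluated at a given honest assignment. Put $u_\beta=\sum_{\alpha\le\beta}\epsilon_\alpha Z(z^*_\alpha)$, with $u_0=0$.

\begin{lemma}\label{lem:identity}
For every balanced selection, every honest assignment and every real $\lambda$,
\begin{align}
\lambda^2-2\lambda X+Y={}&(u_R-\lambda)^2
+\sum_G\sum_{\beta\in G}\frac{(u_{\beta-1}+\epsilon_\beta Z(z^G_\beta)-\lambda)^2-(u_\beta-\lambda)^2}{K_\beta}\nonumber\\
&+\sum_G\ \sum_{\sigma_{\beta,t}\text{ in }G}\epsilon_\beta^3\|\sigma^G_{\beta,t}-\sigma^*_{\beta,t}\|^2+\mathrm{Err}.\label{eq:identity}
\end{align}
Here $\mathrm{Err}$ is a sum of $O(1)$ terms, with coefficients $O(1)$, of the forms
\[
\text{(I) }\ip{a_f^G}{\pi^G_{f'}-\pi^*_{f'}},\qquad
\text{(II) }\ip{a_f^G-a_f^*}{\pi^*_{f'}}\text{ with }f\prec f',\qquad
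\text{(III) }e_f^G-e_f^* .
\]
\end{lemma}
\begin{proof}
Let $\pi^*=\sum_f\pi_f^*$. The selection is balanced, so adding $\ip{g_o}{\pi^*}$ to each selected $y_o$ leaves $Y$ unchanged. Write $\pi^*_{<f}=\sum_{f'\prec f}\pi^*_{f'}$ and $\pi^*_{>f}=\sum_{f\prec f'}\pi^*_{f'}$. Since fields of one stage are disjoint, $\pi^*$ agrees on $f$ with $\pi^*_{<f}+\pi_f^*+\pi^*_{>f}$.

Fix a field $f$, with keeper $H$. Each of the $K_f$ groups $G$ containing its writer now contributes, through the third row of the table,
\[
\ip{a_f^G}{\pi_f^*}+\bigl(\ip{a_f^G}{\pi^*_{<f}}-c_f^G\bigr)+\ip{a_f^G}{\pi^*_{>f}} .
\]
The fourth row contributes $K_f$ times
\[
e_f^*+(e_f^H-e_f^*)+\bigl(c_f^H-\ip{a_f^H}{\pi^*_{<f}}\bigr)+\ip{a_f^H}{\pi_f^H-\pi_f^*}-\ip{a_f^H}{\pi^*_{>f}} .
\]
The two brackets containing refunds are sums of terms of form (I), and $\ip{a_f^H}{\pi_f^H-\pi_f^*}$ has form (I). The terms containing $\pi^*_{>f}$ add up to
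\[
\sum_G\ip{a_f^G-a_f^*}{\pi^*_{>f}}-K_f\ip{a_f^H-a_f^*}{\pi^*_{>f}},
\]
which is a combination of terms of form (II). Up to $\mathrm{Err}$, the field therefore contributes $\ip{a_f^G}{\pi_f^*}+e_f^*$ for each group $G$ containing its writer.

If $f$ contains $\sigma_{\beta,t}$, this contribution and the second row of the table add up to $\epsilon_\beta^3\|\sigma^G_{\beta,t}-\sigma^*_{\beta,t}\|^2$.

For a reader $\beta$, equation~\eqref{eq:price} and Lemma~\ref{lem:product} give
\[
\sum_{f\text{ written by }\beta}\ip{a_f^G}{\pi_f^*}
=\frac{2\epsilon_\beta}{K_\beta}\sum_{\alpha<\beta}\epsilon_\alpha Z(z_\beta^G)Z(z_\alpha^*)
=\frac{2\epsilon_\beta Z(z_\beta^G)\,u_{\beta-1}}{K_\beta}.
\]
Adding the first row's contribution to $Y-2\lambda X$, we obtain
\[
\frac{(u_{\beta-1}+\epsilon_\beta Z(z_\beta^G)-\lambda)^2-(u_{\beta-1}-\lambda)^2}{K_\beta}.
\]
Sum over all $G$ and $\beta\in G$. Since $\beta$ lies in $K_\beta$ groups and
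$\lambda^2+\sum_\beta\bigl((u_\beta-\lambda)^2-(u_{\beta-1}-\lambda)^2\bigr)=(u_R-\lambda)^2$,
this proves~\eqref{eq:identity}. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:selection}]
For (b), take an honest assignment whose digits satisfy $\varphi$, and select its restriction in every group. None of these options was deleted. Each $a_f$ is added $K_f$ times and subtracted $K_f$ times, so the selection is balanced. Equation~\eqref{eq:identity} becomes $\lambda^2-2\lambda X+Y=(u_R-\lambda)^2$ for all $\lambda$. Hence $Y=X^2$.

For (c), fix a balanced selection and set $\lambda=X$, so that the left side of~\eqref{eq:identity} is $Y-X^2$. For $\beta=1,\dots,R$ in turn, choose the digit string $z^*_\beta$ that minimizes $|u_{\beta-1}+\epsilon_\beta Z(z_\beta^*)-\lambda|$, breaking ties arbitrarily. Extend these strings to an honest assignment. Every term on the right of~\eqref{eq:identity} other than $\mathrm{Err}$ is now nonnegative.

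Call $z_\beta$ and the vectors $\sigma_{\beta,t}$ the \emph{components} of index $\beta$. Give $z_\beta$ weight $\epsilon_\beta^2$ and each $\sigma_{\beta,t}$ weight $\epsilon_\beta^3$. A component is \emph{wrong} if some selected option gives it a value other than its starred value. The starred digits falsify a clause, and some group contains all the readers of that clause. Its selected option satisfies the clause, so some component is wrong. Let $\eta$ be the largest weight of a wrong component.

\emph{The nonnegative terms total at least $\eta/(64K)$.} If $\eta$ is attained by some $\sigma_{\beta,t}$, one of its terms is at least $\eta$. Suppose it is attained by $z_\beta$, which is wrong in group $G$. Then $|Z(z_\beta^G)-Z(z_\beta^*)|\ge1$. If $|u_\beta-\lambda|\le\epsilon_\beta/4$, the term for $G$ and $\beta$ is at least $(\frac9{16}-\frac1{16})\epsilon_\beta^2/K=\eta/(2K)$. Otherwise, since $|u_R-u_\beta|\le2q^d\epsilon_\beta^4\le\epsilon_\beta/8$, we have $(u_R-\lambda)^2\ge\eta/64$.

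\emph{The error is $O(q^{3d+1}\epsilon_1\eta)$.} The choice of scales gives two facts.
\begin{itemize}
\item[F1:] If a component of index $\alpha$ is wrong and $\beta>\alpha$, then $\epsilon_\beta\le\epsilon_\alpha^4\le\epsilon_1\eta$.
\item[F2:] If $z_\beta$ is wrong, then $\epsilon_\beta^3\le\epsilon_1\eta$.
\end{itemize}
Contents have entries $O(q)$. Consider a nonzero term of $\mathrm{Err}$.
\begin{itemize}
\item Form (I), with $f'$ written by reader $\beta$. The term is $O(q^{3d+1}\epsilon_\beta)$. By~\eqref{eq:price}, some $\sigma_{\alpha,t}$ with $\alpha<\beta$ is wrong, so F1 applies.
\item Form (I), with $f'$ containing $\sigma_{\beta,t}$, or form (III), with $f$ containing $\sigma_{\beta,t}$. The term is $O(q^2\epsilon_\beta^3)$ and $z_\beta$ is wrong, so F2 applies.
\item Form (II), with $f$ and $f'$ of indices $\alpha<\beta$. The term is $O(q^{3d+1}\epsilon_\beta)$. Since $a_f^G\ne a_f^*$, a component of index $\alpha$ is wrong, so F1 applies.
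\end{itemize}
This proves the error bound. As $\epsilon_1=q^{-5d}$, for large $q$ we conclude that
\[
Y-X^2\ge\frac{\eta}{128K}\ge\frac{\epsilon_R^3}{128K}\ge\mu .
\]
\qed
\end{proof}

\subsection{From Selections to Allocations}\label{sec:transfer}
We may assume that no group is empty, since otherwise $\varphi$ is unsatisfiable. We first replace the balance condition by one subset-sum equation.

\begin{lemma}\label{lem:subset}
The options in Lemma~\ref{lem:selection} can be given positive integer values $v_o=O(q^{2d})$, with a target $T=O(q^{2d})$, so that the sets of options of total value $T$ are exactly the balanced selections.
\end{lemma}
\begin{proof}
Number the groups $0,\dots,K-1$ and the coordinates $0,\dots,2d-1$. Let $Q=1+K\max_{o,r}|g_{o,r}|=O(q)$. For an option $o$ of group $G$, put
\[
b_o=(K+1)^G+(K+1)^K\sum_rg_{o,r}Q^r .
\]
Let $\Lambda=(K+1)^K+\max_o|b_o|$, and set
\[
v_o=(2K+2)\Lambda+b_o,\qquad T=K(2K+2)\Lambda+\sum_G(K+1)^G .
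\]
Balanced selections have value $T$. Conversely, $(K-1)(2K+3)\Lambda<T<(K+1)(2K+1)\Lambda$, so a set of value $T$ has exactly $K$ options. Reducing the sum of its $b_o$ modulo $(K+1)^K$ shows that it has one option from each group. The sum $s$ of its vectors then satisfies $\sum_rs_rQ^r=0$ with all $|s_r|<Q$. Thus $s=0$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:main}]
Let $\Sigma=\sum_ov_o$ and $M=1+\lceil\sum_o(|x_o|+|y_o|)\rceil$, and put
\[
U=\Sigma+T,\qquad\rho=1-\frac1{2U},\qquad\delta=\frac{\mu}{16U^2M^2},\qquad F=2U\rho^U\ge1 .
\]
Create one object for each option, and two anchor objects.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
Object & Value & Handler 1 & Handler 2\\ \hline
option $o$ & $v_o$ & $\rho^{v_o}\exp(\delta x_o-\delta^2y_o/2)$ & $\rho^{v_o}\exp(\delta x_o+\delta^2y_o/2)$\\
anchor 1 & $\Sigma$ & $\rho^\Sigma$ & $0$\\
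anchor 2 & $2T$ & $0$ & $\rho^{2T}\exp\bigl(-\sum_o(\delta x_o+\delta^2y_o/2)\bigr)$\\ \hline
\end{tabular}
\end{center}
All probabilities on handlers $3,\dots,k$ are zero. We analyze these real probabilities first and round them afterwards. They lie in $[0,1]$ because $\rho e^{\delta M}\le1$. The total value is $2U$, and every allocation has $P_i\le\rho^{V_i}e^{2\delta M}$ for $i=1,2$.

\emph{Both loads must equal $U$.} Write $\rho=e^{-\theta}$, so that $\frac1{2U}\le\theta\le\frac3{4U}$. Write $V_1=U'+\Delta$ and $V_2=U'-\Delta$, where $U'\le U$. Using $\cosh t-1\le\frac t2\sinh t$ and $\theta U'\le1$, we get
\[
V_1\rho^{V_1}+V_2\rho^{V_2}=2\rho^{U'}\bigl(U'\cosh\theta\Delta-\Delta\sinh\theta\Delta\bigr)\le2\rho^{U'}\bigl(U'-\theta\Delta^2/2\bigr).
\]
If $U'=U$ and $\Delta\ne0$, then $|\Delta|\ge1$, and this is at most $F(1-\frac1{4U^2})$. If $U'<U$, then $U-U'\ge\frac12$, and it is at most $Fe^{-(U-U')(1/U-\theta)}\le Fe^{-1/(8U)}$. Since $U\ge2$ and $2\delta M\le\frac1{8U^2}$, every allocation with $(V_1,V_2)\ne(U,U)$ satisfies
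\begin{equation}\label{eq:bad}
ES\le Fe^{-1/(8U^2)}\le Fe^{-\delta^2\mu/2}.
\end{equation}
If both loads equal $U$ but an anchor is on the wrong handler, then $ES\le\frac12Fe^{2\delta M}$, and~\eqref{eq:bad} again holds.

\emph{The remaining allocations are the balanced selections.} In such an allocation, handler 1 holds anchor 1 and options of total value $T$, and handler 2 holds everything else. By Lemma~\ref{lem:subset}, these sets of options are exactly the balanced selections, and
\[
ES=U\rho^U\bigl(e^{\delta X-\delta^2Y/2}+e^{-\delta X-\delta^2Y/2}\bigr)=Fe^{-\delta^2Y/2}\cosh(\delta X).
\]
Recall that $t^2/2-t^4/12\le\ln\cosh t\le t^2/2$, and note that $\delta^2M^4\le\mu$. If $\varphi$ is satisfiable, Lemma~\ref{lem:selection}(b) gives an allocation with
\[
ES\ge Fe^{-\delta^4M^4/12}\ge F(1-\delta^2\mu/12).
\]
Otherwise, by Lemma~\ref{lem:selection}(c) and~\eqref{eq:bad}, every allocation has
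\[
ES\le Fe^{-\delta^2\mu/2}\le F(1-\delta^2\mu/4).
\]

\emph{Rounding.} Replace each probability by a rational in $[0,1]$ within $\delta^2\mu/(100nU)$ of it. Each $ES$ changes by at most $\delta^2\mu/50$. Any threshold within $\delta^2\mu/50$ of $F(1-\delta^2\mu/6)$ still separates the two cases. These rationals need $O(\log q)$ bits each and can be computed in time polynomial in $\log q$.

\emph{Running time.} We have $n=O(q^d)$ and $V+L=O(q^{3d})$. For a formula with $\nu$ variables, $\nu$ large, take $q=2^{\lceil2\nu/(dH_J)\rceil}$. Then $q^{3d}=O(2^{6\nu/H_J})$. An algorithm for D-DOH with running time $O((V+L)^c)$, where $c\ge1$, would thus decide 3-SAT in time $O(2^{6c\nu/H_J})$. The harmonic series diverges, so we can fix $J$ with $6c/H_J<c_0$. This contradicts ETH. \qed
\end{proof}

The same lemmas apply to a standard risk-averse knapsack problem (see Henig~\cite{Henig}). Each item has a positive integer weight and an independent random return with rational mean and variance. We seek a set of weight at most $T$ that maximizes the mean of the total return minus its standard deviation.

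\begin{corollary}
Under ETH, this problem cannot be solved in time polynomial in the total weight and the binary length of the input.
\end{corollary}
\begin{proof}
Take $M$ as above and $\delta=1/(3KM)$. Give option $o$ weight $v_o$, mean $3v_o+\delta x_o$ and variance $1/K+2\delta x_o+\delta^2y_o>0$. A set of weight less than $T$ has objective at most $3T-2$. A set of weight $T$ is a balanced selection and has objective
\[
3T+\delta X-\sqrt{(1+\delta X)^2+\delta^2(Y-X^2)},
\]
where $1+\delta X>0$. So the optimum is at least $3T-1$ exactly when $\varphi$ is satisfiable. The running time argument is unchanged. \qed
\end{proof}

\section{An Exact Algorithm for Constant $k$}\label{sec:upper}
\begin{theorem}\label{th:upper}
For fixed $k$ and $n\ge2$, DOH can be solved exactly in time $(nV)^{O(k^2\log n)}L^{O(1)}$.
\end{theorem}
\begin{proof}
Let $D$ be the product of the denominators of all the $p_{ij}$. Every $ES$ is an integer multiple of $1/D$. Compute rationals $w_{ij}\ge0$ of polynomial length with $|e^{-w_{ij}}-p_{ij}|\le1/(3nVD)$. For an allocation, put $W_i=\sum_{j\in S_i}w_{ij}$. The function $\widetilde{ES}=\sum_iV_ie^{-W_i}$ is within $1/(3D)$ of $ES$, so each of its maximizers also maximizes $ES$.

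Let a maximizer of $\widetilde{ES}$ have data $V_i^*,W_i^*$, and put $\lambda_i=V_i^*e^{-W_i^*}$. By convexity,
\[
\sum_iV_i^*e^{-W_i}\ge\sum_iV_i^*e^{-W_i^*}-\ip{\lambda}{W-W^*}.
\]
Hence any allocation that minimizes $\ip\lambda W$ among those with loads $(V_1^*,\dots,V_k^*)$ is optimal. It suffices to build a list containing such a minimizer for every attainable load vector and every $\lambda\in\mathbb R^k$. We then evaluate $ES$ exactly on the list.

Divide the objects into blocks, initially singletons. A \emph{table} stores one allocation of each block for each load vector that the block can attain. It is \emph{right for $\lambda$} if each entry minimizes $\ip\lambda W$ for its block and load vector. We maintain a family of tables that includes a right one for every $\lambda$. For singletons the load vector determines the allocation, so one table suffices.

In each round, merge the blocks in pairs, carrying over an unpaired block. Fix an old table. Its \emph{candidates} are the unions of two entries, one from each half of a new block. There are at most $m=n(V+1)^{2k}$ candidates. If the table is right for $\lambda$, taking the cheapest candidate for each new block and load vector gives a new table that is right for $\lambda$.

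The order of the candidates under $\ip\lambda W$ depends only on which face of an arrangement of at most $m^2$ hyperplanes contains $\lambda$. There are $m^{O(k)}$ faces of all dimensions, and a rational point in each can be found in time $m^{O(k)}L^{O(1)}$~\cite{EOS}. We produce one new table per face. Each round multiplies the number of tables by $m^{O(k)}$, and one block remains after $\lceil\log_2n\rceil$ rounds. \qed
\end{proof}

\begin{corollary}
Assume ETH and fix $k\ge2$. D-DOH with $k$ handlers, values in unary and probabilities in binary is in $\mathsf{NP}$, is not in $\mathsf P$, and is not $\mathsf{NP}$-hard.
\end{corollary}
\begin{proof}
An allocation can be evaluated in polynomial time. Theorem~\ref{th:main} excludes membership in $\mathsf P$. If the problem were $\mathsf{NP}$-hard, Theorem~\ref{th:upper} would solve 3-SAT in quasi-polynomial time, contradicting ETH. \qed
\end{proof}

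\section{Special Cases}\label{sec:special}
\subsection{Two Identical Handlers}\label{sec:identical}
For $k=2$, the lower bound needs the handlers to differ.

\begin{theorem}
If $k=2$ and $p_{1j}=p_{2j}$ for all $j$, then DOH can be solved in time $VL^{O(1)}$.
\end{theorem}
\begin{proof}
In the proof of Theorem~\ref{th:upper}, take $w_{1j}=w_{2j}$. Then $W_1+W_2$ is constant, so minimizing $\ip\lambda W$ amounts to minimizing or maximizing $W_1$. The knapsack dynamic program does both, for all values of $V_1$, with $O(nV)$ arithmetic operations. \qed
\end{proof}

\subsection{Identical Risks}\label{sec:risks}
In this case $k$ is part of the input and $p_{ij}=p_i$ for all $j$. Section~4.3 of~\cite{NTJ} gives an $O(n^2k)$ recurrence for it, in which handlers with larger $p_i$ receive more valuable objects. However, the supporting exchange argument orders the handlers by $p_i^{|S_i|}$, and the two orders can differ.

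For example, take values $2,1,1,1$ with $p_1=0.9$ and $p_2=0.8$. Giving handler 1 a prefix of the objects yields at most $3.716$. Placing the first object alone on handler 2 yields $3.787$. Unless $\mathsf P=\mathsf{NP}$, no polynomial time repair exists.

\begin{theorem}
D-DOH with identical risks is strongly $\mathsf{NP}$-complete when $k$ is part of the input.
\end{theorem}
\begin{proof}
We reduce from 3-Partition, which is strongly $\mathsf{NP}$-complete~\cite{GJ}. Given integers $a_1,\dots,a_{3m}\in(B/4,B/2)$ with sum $mB$, it asks for a partition into $m$ sets of sum $B$.

For each $c=1,\dots,m$, create $cB$ objects of \emph{class} $c$ and size $s_j=1/c$. Let $n$ be the number of objects. There are $3m$ handlers. Set
\[
\gamma=\frac1{Bm^4},\qquad M=\frac{4n^2}\gamma,\qquad\delta=\frac\gamma{4n(mB+1)},\qquad v_j=\lceil Ms_j^2\rceil,\qquad p_i=1-\frac\delta{a_i}.
\]
For an allocation, let $t_i=\sum_{j\in S_i}s_j$. Since $\sum_it_i=\sum_ia_i=mB$,
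\[
C:=\sum_i\frac{|S_i|}{a_i}\sum_{j\in S_i}s_j^2
=mB+\sum_i\frac1{a_i}\Bigl((t_i-a_i)^2+\sum_{\{j,j'\}\subseteq S_i}(s_j-s_{j'})^2\Bigr).
\]
Thus $C=mB$ if every handler receives a single class and has $t_i=a_i$. Such an allocation exists exactly when the 3-Partition instance is solvable: each class has total size $B$, and a handler $i$ assigned to class $c$ takes $ca_i$ objects.

Every other allocation has $C\ge mB+\gamma$. Indeed, two different sizes differ by at least $1/m^2$, and a handler with at most one class and $t_i\ne a_i$ has $|t_i-a_i|\ge1/m$.

The quantity $1-p_i^{|S_i|}$ lies between $(1-n\delta)\delta|S_i|/a_i$ and $\delta|S_i|/a_i$. Therefore
\[
(1-n\delta)\,C\le\frac{V-ES}{\delta M}\le C+\frac{n^2}M .
\]
The middle term is at most $mB+\gamma/4$ if $C=mB$, and at least $mB+3\gamma/4$ otherwise. So the threshold $V-\delta M(mB+\gamma/2)$ can be reached exactly when the partition exists. All values, numerators and denominators are polynomial in $m$ and $B$. \qed
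\end{proof}

The quantity $C$ is the social cost in the resource assignment model of Berenbrink et al.~\cite{BGGM}, who give exact algorithms when the number of distinct weights or distinct delays is bounded.

\section{Conclusions and Future Work}
DOH is strongly $\mathsf{NP}$-complete when the number of handlers is unbounded. With a fixed number $k\ge2$ of handlers, unary values and binary probabilities, ETH places it strictly between $\mathsf P$ and $\mathsf{NP}$-complete. The lower bound rests on using a single subset-sum equation many times over, at different scales of the objective.

Several questions remain. Our lower bound excludes every polynomial but is far from the running time of Theorem~\ref{th:upper}, and the true growth of the exponent is unknown. We do not know whether a fixed number $k\ge3$ of identical handlers can be dealt with in time $(V+L)^{O(1)}$. It is also open whether DOH with fixed $k$ becomes polynomial when the probabilities, as well as the values, are written in unary.

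\end{document}
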